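\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Worst-Case Failure Probability at a Sink Node\\ of Arbitrary Network Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random linear network coding makes no use of the network topology, so one may expect a designed code over the same alphabet to fail at far fewer sinks. Guang and Fu showed that, over a field of size $q$, random linear coding serves a sink whose flow paths contain $R$ internal nodes with probability at least $\eta^{R+1}$, where $\eta=\prod_{i\ge1}(1-q^{-i})$. In this paper, we prove that in the worst case no coding method has an asymptotically better guarantee. Once the rate and $R$ exceed a constant depending only on $\varepsilon$, there is, for every $q$, a multicast network with at most $R$ internal nodes upstream of each sink on which every code allows error-free decoding at no more than a fraction $\eta^{(1-\varepsilon)(R+1)}$ of the sinks. The code may be nonlinear and may use the whole topology. These networks have very many nodes and sinks. If the total number $n$ of internal nodes is prescribed instead, the exponent of random linear coding is optimal up to a factor $O(\log^4q)$, provided that the rate is at least $n$ and $n$ is at least a constant times $\log^4q$. Finally, for linear codes at high rate over large fields, we give an asymptotically tight lower bound in the presence of a fixed redundancy.
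\end{abstract}

\section{Introduction}

Ahlswede \emph{et al.} \cite{ACLY} proved that coding inside a network lets a source multicast at the minimum cut rate. Li \emph{et al.} \cite{LYC} attained this rate with linear codes, and Koetter and M\'edard \cite{KM} described such codes algebraically. Jaggi \emph{et al.} \cite{Jaggi} constructed them efficiently over any field with at least as many elements as there are sinks. Rasala Lehman and Lehman \cite{LL} showed that the alphabet must sometimes grow with the number of sinks, even for nonlinear codes. So if the alphabet is fixed and the sinks are numerous, some sinks may have to fail.

Ho \emph{et al.} \cite{Ho} introduced random linear network coding and bounded its failure probability. Refinements were given by Tauste-Campo and Grant \cite{TG}, Geil \emph{et al.} \cite{GMT}, and Balli, Yan, and Zhang \cite{BYZ}. For rate $w$ and field size $q$, Guang and Fu \cite[Corollary 4]{GF} bounded the failure probability at a sink $t$ by
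\begin{equation}\label{eq:GF}
P_{e_t}\le 1-\Big[\prod_{i=1}^{w}(1-q^{-i})\Big]^{R_t+1},
\end{equation}
where $R_t$ is the least number of internal nodes on $w$ channel-disjoint paths from the source to $t$. They showed that equality holds on plait networks, which are chains of nodes joined by $w$ parallel channels. This analysis was continued in \cite{GFavg,GFnet,LGF}. However, these tightness statements concern one particular coding method. On a plait network, plain forwarding never fails. They leave open whether (\ref{eq:GF}) can be improved by other distributions of the coefficients, by coordination between nodes, or by nonlinear coding. The closest converse results that we know are those of Alon \cite{Alon}, Ellis \emph{et al.} \cite{EIL}, and van der Pol \emph{et al.} \cite{PWW} on the largest probability that identically distributed vectors form a basis. In network terms they treat a single coding node, and the resulting failure probability is of order $1/q$ however large $R_t$ is.

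In this paper, we show that (\ref{eq:GF}) is asymptotically the best worst-case bound for any code with error-free decoding. When $w$ and $R_t$ are large, neither the bound nor its exponent can be reduced by more than a factor $1-o(1)$, uniformly in $q$ (Theorem \ref{thm:main} and Corollary \ref{cor:main}). For example, over the binary alphabet the optimal worst-case success probability per node tends to $0.2887\ldots$, the value that independent uniform coefficients already achieve. Further, we consider the bound of \cite{GF} in terms of the total number $n$ of internal nodes. For $w\ge n$ and $n$ at least of order $\log^4q$, its exponent is optimal among all codes up to a factor $O(\log^4 q)$ (Theorem \ref{thm:total}). We also show that the bound of \cite{BYZ} for sinks with a fixed redundancy is asymptotically optimal among linear codes, when nodes are counted per sink and the rate and the field are large (Theorem \ref{thm:red}).

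\section{Network Coding and Preliminaries}

We use the model of \cite{GF}. A network $G$ is a finite acyclic directed multigraph with one source $s$, a set $T$ of sinks, and a set $J$ of internal nodes. No channel leaves a sink. Each channel carries one symbol of an alphabet $\mF$ of size $q\ge2$. Unless linear codes are being discussed, $q$ need not be a prime power. We write $In(v)$ for the set of channels entering $v$. The message is an element of $\mF^w$, and it enters $s$ through $w$ imaginary channels, which form $In(s)$.

Let $C_t$ be the minimum cut capacity between $s$ and $t$. We always require $C_t\ge w$. A node is \emph{upstream} of $t$ if it has a directed path to $t$. Clearly $R_t$ is at most the number of internal nodes upstream of $t$.

A \emph{code} assigns to each channel leaving a node $v$ an arbitrary function $\mF^{In(v)}\to\mF$. It is \emph{linear} if $\mF$ is a field and all these functions are linear. It \emph{serves} $t$ if the message is determined by the symbols on $In(t)$. A \emph{random code} is any probability distribution on codes, and its failure probability $P_{e_t}$ is the probability that $t$ is not served. Random linear network coding is the case of linear functions with independent uniform coefficients.

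\begin{defn}
For given $q$ and $w$, let $\sigma(G)$ be the largest fraction of the sinks of $G$ that one code can serve. Let $S_q(w,R)$ be the infimum of $\sigma(G)$ over all networks with $C_t\ge w$ and $R_t\le R$ for every sink $t$.
\end{defn}

By averaging, every random code satisfies
$$\max_{t\in T}P_{e_t}\ \ge\ \frac1{|T|}\sum_{t\in T}P_{e_t}\ \ge\ 1-\sigma(G).$$
Thus an upper bound on $\sigma(G)$ is a lower bound on the failure probability of every coding method on $G$. Put
$$\eta_d=\prod_{i=1}^d(1-q^{-i}),\qquad \eta=\prod_{i=1}^\infty(1-q^{-i}),\qquad p_d=\frac{\eta_d}{(1-q^{-d})^d}.$$
Then $p_1=1$, $p_2=q/(q+1)$, and $p_d\to\eta$ as $d\to\infty$. When $q$ is a prime power, (\ref{eq:GF}) gives
\begin{equation}\label{eq:ach}
S_q(w,R)\ge\eta_w^{R+1}\ge\eta^{R+1}.
\end{equation}

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$. A tuple $(f_1,\dots,f_d)$ of functions $X\to\mF$ is called \emph{bijective} if it defines a bijection $X\to\mF^d$. This property does not depend on the order of the functions.

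\section{Failure Probabilities of Arbitrary Codes at a Sink Node}

In this section, we prove a converse to (\ref{eq:ach}). We start with a lemma about a single node.

\begin{lemma}\label{lem:one}
Let $|X|=q^d$, and let $f_1,\dots,f_d$ be independent and identically distributed random functions $X\to\mF$. Then $(f_1,\dots,f_d)$ is bijective with probability at most $p_d$.
\end{lemma}

\begin{pf}
We use induction on $d$. The case $d=1$ is trivial, so let $d\ge2$. Call $f$ and $g$ orthogonal if $(f,g)$ takes all values of $\mF^2$ equally often. Any two entries of a bijective tuple are orthogonal, and in particular distinct. Hence the probability in question is a homogeneous multilinear polynomial $P(\mu)$ in the weights $\mu(f)$ of the common distribution. Its maximum is positive. Choose a maximizer $\mu$ with the smallest support.

Suppose two distinct functions in the support are not orthogonal. No monomial contains both, so $P$ is affine under transfer of weight between them, and we could shrink the support without decreasing $P$. The support is therefore pairwise orthogonal. For $f$ in the support, the real spaces
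$$\Big\{h\circ f:\ h:\mF\to\mathbb R,\ \sum_{a\in\mF}h(a)=0\Big\}\subseteq\mathbb R^X$$
have dimension $q-1$, and they are orthogonal to each other and to the constants. So the support has at most $(q^d-1)/(q-1)$ elements, and some $f$ has $\mu(f)\ge(q-1)/(q^d-1)$.

At a maximizer, the partial derivatives of $P$ are equal on the support. By Euler's identity, $P(\mu)$ then equals the probability of a bijective tuple given $f_1=f$. Let $X'$ be a fiber of $f$, so that $|X'|=q^{d-1}$. For the tuple to be bijective, $f_2,\dots,f_d$ must differ from $f$, and their restrictions to $X'$ must form a bijective tuple. Conditioned on differing from $f$, they are still independent and identically distributed. Thus
$$P(\mu)\le(1-\mu(f))^{d-1}p_{d-1}\le\Big(\frac{q^d-q}{q^d-1}\Big)^{d-1}p_{d-1}=p_d .$$
\end{pf}

\begin{rem}
For linear functions Lemma \ref{lem:one} is known \cite{Alon,EIL,PWW}. The proof above is the Lagrangian argument of \cite[Theorem 4.4]{PWW}, which goes back to Motzkin and Straus \cite{MS}. We have only replaced the bound on the number of points of a matroid by Rao's bound for orthogonal arrays \cite{Rao}.
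\end{rem}

We want almost every node upstream of a sink to suffer the loss in Lemma \ref{lem:one}. Our networks are built from the following objects.

\begin{defn}
A \emph{$(d,m,k)$-pattern} is a finite bipartite graph, whose two sides are called \emph{testers} and \emph{collectors}, together with a nonempty finite list $\mA$ of sets of collectors, called \emph{selections}. Repetitions in the list are allowed. For each selection $A$ we require that $|A|\le k$, that exactly $m$ testers have a neighbor in $A$, and that each of these testers has exactly $d$ neighbors in $A$.

A \emph{strategy} assigns a function $\phi_{u,c}:\mF^d\to\mF$ to every edge between a tester $u$ and a collector $c$. It \emph{wins} on $A$ if, at each of the $m$ testers, the $d$ functions on the edges to $A$ form a bijective tuple. The \emph{value} of the pattern is the largest fraction of selections on which one strategy wins.
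\end{defn}

\begin{lemma}\label{lem:comp}
Suppose there is a $(d,m,k)$-pattern of value at most $v$. For all $w\ge dm$ and $L\ge1$, there is a network $G$ with $\sigma(G)\le v^L$ in which every sink has $C_t=w$ and at most $L(m+k+1)-1$ internal nodes upstream.
\end{lemma}

\begin{pf}
Create a node $h_\alpha$ for every word $\alpha$ of length at most $L$ over $\mA$. The empty word gives the source, and the words of length $L$ give the sinks. For each word $\alpha$ of length less than $L$, take a separate copy of the pattern and draw the following channels:
\begin{itemize}
\item $d$ channels from $h_\alpha$ to each tester;
\item one channel from each tester to each adjacent collector;
\item $\deg(c)$ channels from $c$ to $h_{\alpha A}$, for each $A\in\mA$ and $c\in A$;
\item $w-dm$ direct channels from $h_\alpha$ to $h_{\alpha A}$, for each $A\in\mA$.
\end{itemize}
Since $\sum_{c\in A}\deg(c)=dm$, the node $h_{\alpha A}$ has exactly $w$ incoming channels. It is joined to $h_\alpha$ by $w$ channel-disjoint paths. In this copy, only the collectors in $A$ and their $m$ testers are upstream of it. This gives the claims about $C_t$ and the number of nodes.

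Fix a code. It defines a strategy in every copy. The map from the input of $h_\alpha$ to the input of $h_{\alpha A}$ is a composition of three maps $\mF^w\to\mF^w$, applied by $h_\alpha$, by the testers, and by the collectors. The middle one is the product of the $m$ tester maps $\mF^d\to\mF^d$ and the identity on the direct channels. A composition of self-maps of a finite set is injective only if all of them are bijective. So the sink $h_{A_1\cdots A_L}$ is served only if, for each $j$, the strategy in the copy attached to $h_{A_1\cdots A_{j-1}}$ wins on $A_j$. For a uniformly random sink, this has probability at most $v$ given $A_1,\dots,A_{j-1}$. The bound $v^L$ follows.
\end{pf}

\begin{eg}\label{eg:four}
Take one tester adjacent to $D$ collectors, and let the selections be all pairs of collectors, as in the combination networks of \cite{LL}. Two independent uniform collectors are distinct with probability $1-1/D$. By Lemma \ref{lem:one}, this $(2,1,2)$-pattern has value at most $p_2/(1-1/D)$. Letting $D\to\infty$, we obtain for all $q\ge2$, $w\ge2$, and $R\ge0$
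\begin{equation}\label{eq:four}
S_q(w,R)\le\Big(\frac q{q+1}\Big)^{\lfloor (R+1)/4\rfloor}.
\end{equation}
\end{eg}

In this example only one node in four causes a loss, and the loss is $p_2$ rather than $\eta$. To reach (\ref{eq:ach}), many testers must share few collectors, so that $k=o(m)$. But then a strategy can correlate the outcomes at different testers, since $\phi_{u,c}$ may depend on all the neighbors of $c$. The next two lemmas show that, for suitable patterns, such correlation gains almost nothing. The first is used for bounded $q$ and the second for large $q$.

\begin{lemma}\label{lem:small}
Let $k>d\ge2$, $m\ge1$, $0<\gamma<1$, and $M=q^{q^d}$. There is a $(d,m,k)$-pattern of value at most
$$\Big[p_d\,M^{\gamma d}\,e^{d(d/k)^\gamma}\Big]^m .$$
\end{lemma}

\begin{pf}
The testers are the elements of $[m]$. The collectors are the pairs $(j,x)$ with $j\in[k]$ and $0\ne x\in\{0,1\}^m$, and $(j,x)$ is adjacent to $u$ when $x(u)=1$. For each binary $k\times m$ matrix with rows $x_1,\dots,x_k$ and all column sums equal to $d$, take the selection $\{(j,x_j):x_j\ne0\}$.

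Put $\rho=d/k$. Let $\nu$ denote the law of a binary vector with independent entries of mean $\rho$, and put
$$\lambda=p_d\,M^{\gamma d}\,e^{d\rho^\gamma}\,\frac{d^de^{-d}}{d!}.$$
We prove a more general statement. Let $\Omega_1,\dots,\Omega_k\subseteq\{0,1\}^m$, and suppose that a function $\phi_j(x,u):\mF^d\to\mF$ is given whenever $x\in\Omega_j$ and $x(u)=1$. Call $(x_1,\dots,x_k)\in\prod_j\Omega_j$ \emph{good} if, for every $u$, exactly $d$ indices $j$ have $x_j(u)=1$, and the corresponding functions $\phi_j(x_j,u)$ form a bijective tuple. We claim that
\begin{equation}\label{eq:rect}
\nu^{\otimes k}(\text{good tuples})\le\lambda^m\prod_{j=1}^k\nu(\Omega_j)^{1-\gamma}.
\end{equation}

We use induction on $m$. The claim is trivial if $m=0$ or if some $\Omega_j$ is empty. Otherwise, split $\Omega_j$ into classes. One class consists of the vectors with $x(m)=0$. For each of the $M$ functions $f:\mF^d\to\mF$, the class of $f$ consists of the vectors with $x(m)=1$ and $\phi_j(x,m)=f$. Let $a_{jf}$ be the conditional probability of the class of $f$ in $\Omega_j$, and let $a_j=\sum_fa_{jf}$.

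Deleting the last coordinate is injective on each class, so the functions assigned to the other coordinates pass to the image. The image has measure $\nu(\Omega_j)a_{jf}/\rho$ for the class of $f$, and $\nu(\Omega_j)(1-a_j)/(1-\rho)$ for the remaining class. Apply the induction hypothesis to each choice of classes that satisfies the condition at $u=m$. The left side of (\ref{eq:rect}) is then at most $Z\lambda^{m-1}\prod_j\nu(\Omega_j)^{1-\gamma}$, where
$$Z=\sum_{\substack{I\subseteq[k]\\|I|=d}}\ \sum_{\substack{(f_j)_{j\in I}\\ \text{bijective}}}\ \prod_{j\in I}\rho^\gamma a_{jf_j}^{1-\gamma}\prod_{j\notin I}(1-\rho)^\gamma(1-a_j)^{1-\gamma}.$$

It remains to show that $Z\le\lambda$. Put $z_j=\rho^\gamma a_j^{1-\gamma}\le\rho^\gamma$ and $z=\sum_jz_j$. The weighted inequality of arithmetic and geometric means gives $z_j+(1-\rho)^\gamma(1-a_j)^{1-\gamma}\le1$. Hence, for every $I$,
\begin{equation}\label{eq:idle}
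\prod_{j\notin I}(1-\rho)^\gamma(1-a_j)^{1-\gamma}\le\prod_{j\notin I}e^{-z_j}\le e^{-z+d\rho^\gamma}.
\end{equation}
Next put $y_f=\sum_j\rho^\gamma a_{jf}^{1-\gamma}$. By concavity, $\sum_fa_{jf}^{1-\gamma}\le M^\gamma a_j^{1-\gamma}$, so $\sum_fy_f\le M^\gamma z$. Order the elements of $I$ in all $d!$ ways and then drop the requirement that they be distinct. This gives
\begin{equation}\label{eq:active}
\sum_{|I|=d}\ \sum_{\substack{(f_j)_{j\in I}\\ \text{bijective}}}\ \prod_{j\in I}\rho^\gamma a_{jf_j}^{1-\gamma}
\le\frac1{d!}\sum_{\substack{(f_1,\dots,f_d)\\ \text{bijective}}}y_{f_1}\cdots y_{f_d}
\le\frac{p_d(M^\gamma z)^d}{d!},
\end{equation}
where the last step is Lemma \ref{lem:one} for the distribution proportional to $y$ (and is trivial if $y=0$). Since $z^de^{-z}\le d^de^{-d}$, (\ref{eq:idle}) and (\ref{eq:active}) give $Z\le\lambda$. This proves (\ref{eq:rect}).

Now fix a strategy and take $\Omega_j=\{0,1\}^m$ for all $j$. Under $\nu^{\otimes k}$, all column sums equal $d$ with probability $\beta^m$, where
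$$\beta=\binom kd\rho^d(1-\rho)^{k-d}=\frac{d^d}{d!}\cdot\frac{k!}{k^k}\cdot\frac{(k-d)^{k-d}}{(k-d)!}\ge\frac{d^de^{-d}}{d!}.$$
The inequality holds because $n!\,e^n/n^n$ increases with $n$. Given this event, the selection is uniform. So the value is at most $(\lambda/\beta)^m$, as required.
\end{pf}

\begin{rem}
Lemma \ref{lem:small} is a parallel repetition bound, in the sense of Raz \cite{Raz}, for a game in which $d$ random players out of $k$ must name a bijective tuple. Carrying the factors $\nu(\Omega_j)^{1-\gamma}$ through the induction follows the tensorization of hypercontractive inequalities \cite{AG}. Here each player is rarely called, and this is why the base $p_d$ can be kept up to a factor arbitrarily close to $1$.
\end{rem}

\begin{lemma}\label{lem:large}
Let $r$ be a prime, $m=r^3$, $k=2r^2$, and $Q=q+1$. There is a $(2,m,k)$-pattern of value at most $1-m/Q+m^2/Q^2$.
\end{lemma}

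\begin{pf}
Let $H$ be the incidence graph of the points and the nonvertical lines of the affine plane of order $r$. It is $r$-regular, has $k$ vertices and $m$ edges, and has no cycle of length $3$ or $4$. Let $D$ be large. The testers are the elements of $[D]$. The collectors are the $r$-subsets of $[D]$, each adjacent to its own elements. Every injective labeling $x:E(H)\to[D]$ gives a selection, which contains, for each vertex of $H$, the set of labels of the edges at that vertex. This is a $(2,m,k)$-pattern.

Fix a strategy and a tester $u$. Give $Y=[D]^{r-1}$ the uniform measure. For $y\in Y$, let $\psi_u(y)=\phi_{u,\{u,y_1,\dots,y_{r-1}\}}$ if these $r$ labels are distinct, and let $\psi_u(y)$ be a constant function otherwise. Write $y\sim_u y'$ if $(\psi_u(y),\psi_u(y'))$ is not bijective.

We first find a symmetric function $g_u:Y^2\to[0,1]$ that vanishes unless $y\sim_uy'$ and satisfies
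\begin{equation}\label{eq:thin}
\Ex_{y,y'}\,g_u(y,y')=\frac1Q,\qquad \Ex_{y'}\,g_u(y,y')\le\frac2Q\quad\text{for all }y.
\end{equation}
Among the functions with all these properties except the equality, choose $g$ with the largest mean. Let $Y_0$ be the set of $y$ with $\Ex_{y'}g(y,y')=2/Q$, and let $\tau$ be its measure. By maximality, $g(y,y')=1$ whenever $y,y'\notin Y_0$ and $y\sim_uy'$. By Lemma \ref{lem:one} with $d=2$, at least a fraction $1-p_2=1/Q$ of the pairs in $(Y\setminus Y_0)^2$ satisfy $y\sim_uy'$. Hence
$$\Ex\, g\ge\frac{2\tau}Q+\frac{(1-\tau)^2}Q\ge\frac1Q .$$
Scaling $g$ down gives $g_u$.

Now choose the labels $x_e$ independently and uniformly from $[D]$. For an edge $e=ab$, let $y_{a,e}\in Y$ list the labels of the other edges at $a$ in a fixed order, and define $y_{b,e}$ likewise. Put $W_e=g_{x_e}(y_{a,e},y_{b,e})$. Then $\Ex W_e=1/Q$.

Let $e'\ne e$. Since $H$ has no cycle of length $3$ or $4$, one endpoint of $e$, say $b$, is such that no other edge at $b$ shares a vertex with $e'$. Thus $y_{b,e}$ is independent of $(W_{e'},x_e,y_{a,e})$. Averaging over $y_{b,e}$ first and using (\ref{eq:thin}), we get $\Ex[W_eW_{e'}]\le2/Q^2$.

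If $x$ is injective and the strategy wins on its selection, then every $W_e$ is zero. Since $0\le W_e\le1$, this event has probability at most
$$\Ex\prod_e(1-W_e)\le1-\sum_e\Ex W_e+\sum_{\{e,e'\}}\Ex[W_eW_{e'}]\le1-\frac mQ+\frac{m(m-1)}{Q^2}.$$
The probability that $x$ is injective tends to $1$ as $D\to\infty$. As $m(m-1)<m^2$, the stated bound holds for large $D$.
\end{pf}

We can now prove the main result.

\begin{thm}\label{thm:main}
For every $0<\varepsilon<1$ there is $N=N(\varepsilon)$ with the following property. For all integers $q\ge2$ and $w,R\ge N$, there is a network $G$ in which every sink has $C_t=w$ and at most $R$ internal nodes upstream, and
$$\sigma(G)\le\Big[\prod_{i=1}^\infty(1-q^{-i})\Big]^{(1-\varepsilon)(R+1)}.$$
\end{thm}

\begin{pf}
Call a $(d,m,k)$-pattern \emph{efficient} for $q$ if its value is at most $\eta^{(1-\varepsilon/2)(m+k+1)}$.

First consider large $q$. Fix a prime $r$ such that $m=r^3$ and $k=2r^2$ satisfy $m/(m+k+1)>1-\varepsilon/2$. The pattern of Lemma \ref{lem:large} has value at most $\exp(-\frac m{q+1}(1-\frac m{q+1}))$. On the other hand,
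$$-\ln\eta\le\sum_{i\ge1}\frac1{q^i-1}\le\frac q{(q-1)^2}.$$
So this pattern is efficient for all $q$ above some $q_0=q_0(\varepsilon)$.

Next fix $q\le q_0$. Since $p_d\to\eta<1$, we can choose $d\ge2$ with $p_d<\eta^{1-\varepsilon/4}$. Choose $\gamma$ small and then $k$ large, so that $p_dM^{\gamma d}e^{d(d/k)^\gamma}\le\eta^{1-\varepsilon/4}$. For large $m$, the pattern of Lemma \ref{lem:small} is efficient.

Only finitely many triples $(d,m,k)$ have been used. Hence there is $N_0=N_0(\varepsilon)$ such that every $q\ge2$ has an efficient pattern with $dm\le N_0$ and $m+k+1\le N_0$. Put $N=\lceil2N_0/\varepsilon\rceil$. For $w,R\ge N$, apply Lemma \ref{lem:comp} with $L=\lfloor(R+1)/(m+k+1)\rfloor$. Since
$$L(m+k+1)\ge R+1-N_0\ge(1-\varepsilon/2)(R+1),$$
we get $\sigma(G)\le\eta^{(1-\varepsilon/2)^2(R+1)}\le\eta^{(1-\varepsilon)(R+1)}$.
\end{pf}

\begin{corollary}\label{cor:main}
For every prime power $q$ and all $w,R\ge N(\varepsilon)$,
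$$\eta^{R+1}\le S_q(w,R)\le\eta^{(1-\varepsilon)(R+1)}.$$
Moreover, on the network of Theorem \ref{thm:main}, every random code has a sink $t$ with
$$P_{e_t}\ge(1-\varepsilon)\Big(1-\Big[\prod_{i=1}^w(1-q^{-i})\Big]^{R+1}\Big).$$
\end{corollary}

\begin{pf}
The first statement combines (\ref{eq:ach}) with Theorem \ref{thm:main}. For the second, use $\eta\le\eta_w$ and the inequality $1-x^{1-\varepsilon}\ge(1-\varepsilon)(1-x)$ for $0\le x\le1$.
\end{pf}

\begin{rem}\label{rem:fixed}
The rate must be large in Theorem \ref{thm:main}. For a prime power $q$, let each node send independent uniform \emph{nonzero} vectors from the span of its incoming global kernels, whenever this span is nonzero. Follow $w$ channel-disjoint paths node by node, as in the proof of \cite[Theorem 2]{GF}. Suppose the current $w$ kernels are independent and $d$ of the paths enter the next node, whose span has dimension $n\le w$. By \cite[Lemma 1]{GF}, $d$ uniform vectors from this span preserve independence with probability $\eta_d$. This event forces the vectors to be nonzero, so nonzero vectors succeed with probability
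$$\frac{\eta_d}{(1-q^{-n})^d}\ge\prod_{i=1}^d\frac{1-q^{-i}}{1-q^{-w}}\ge p_w .$$
Hence $S_q(w,R)\ge p_w^{R+1}$, and $p_w>\eta$. Even so, (\ref{eq:ach}) and (\ref{eq:four}) show that $-\ln S_q(w,R)=\Theta(R/q)$, with absolute constants, for all prime powers $q$, all $w\ge2$, and all $R\ge3$.
\end{rem}

\section{The Lower Bounds for Other Network Parameters}

The networks above have few nodes upstream of each sink but very many nodes in total. Guang and Fu \cite[Theorem 5]{GF} also state (\ref{eq:GF}) with $|J|$ in place of $R_t$. For prime powers $q$, this gives $\sigma(G)\ge\exp(-O((|J|+1)/q))$. In this section, we first give a converse to this form of the bound, and then turn to sinks with redundancy.

The pattern of Example \ref{eg:four} needs on the order of $q$ nodes to force a loss of order $1/q$. The following lemma lets us force such a loss with $O(\log^4q)$ nodes.

\begin{lemma}\label{lem:cycle}
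Let $\ell\ge4$ be even, let $b=4\ell^2+1$, and assume $2^\ell\ge4bq$. For distinct $i,j\in[b]$, let $\pi_{ij}$ be a permutation of a set $X$ of size $q-1$, with $\pi_{ji}=\pi_{ij}^{-1}$. Then $\pi_{i_\ell i_1}\circ\cdots\circ\pi_{i_2i_3}\circ\pi_{i_1i_2}$ has a fixed point for at least a fraction $1/(2q)$ of the sequences $(i_1,\dots,i_\ell)$ of distinct elements of $[b]$.
\end{lemma}

\begin{pf}
Form the graph on $[b]\times X$ that joins $(i,x)$ to $(j,\pi_{ij}(x))$ for all $j\ne i$. It is regular of degree $\Delta=b-1=4\ell^2$. Let $B$ be its adjacency matrix divided by $\Delta$, with eigenvalues $\lambda_\alpha$ and orthonormal eigenvectors $v_\alpha$. There are $\Delta^\ell\tr B^\ell$ closed walks of length $\ell$. Call such a walk \emph{degenerate} if two of its $\ell$ positions lie in the same fiber $\{i\}\times X$.

Let $E_i$ be the coordinate projection onto the $i$th fiber, and put $c_{\alpha\beta}=\sum_i\langle v_\alpha,E_iv_\beta\rangle^2=c_{\beta\alpha}$. A walk of length two that returns to its fiber returns to its starting vertex. Hence $E_iB^2E_i=E_i/\Delta$, and
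$$\sum_\beta\lambda_\beta^2c_{\alpha\beta}=\sum_i\langle v_\alpha,E_iB^2E_iv_\alpha\rangle=\frac1\Delta .$$
Cyclically consecutive positions never share a fiber. Fix two positions that are $g$ steps apart, where $2\le g\le\ell-2$. The number of closed walks in which they share a fiber, divided by $\Delta^\ell$, is
\begin{align*}
\sum_i\tr(E_iB^gE_iB^{\ell-g})&=\sum_{\alpha,\beta}\lambda_\alpha^g\lambda_\beta^{\ell-g}c_{\alpha\beta}\\
&\le\sum_{\alpha,\beta}\big(\lambda_\alpha^{\ell-2}\lambda_\beta^2+\lambda_\alpha^2\lambda_\beta^{\ell-2}\big)c_{\alpha\beta}=\frac2\Delta\tr B^{\ell-2}.
\end{align*}
There are fewer than $\ell^2/2$ pairs of positions. So the number of nondegenerate closed walks, divided by $\Delta^\ell$, is at least
$$\sum_\alpha\lambda_\alpha^{\ell-2}\Big(\lambda_\alpha^2-\frac14\Big)\ge\frac34-bq\,2^{-\ell}\ge\frac12 .$$
Here the eigenvalue $1$ contributes $3/4$, and each negative term is at least $-2^{-\ell}$.

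The nondegenerate closed walks over a sequence $(i_1,\dots,i_\ell)$ correspond to the fixed points of its composed permutation, so there are fewer than $q$ of them. The number of sequences is $b(b-1)\cdots(b-\ell+1)\le\Delta^\ell$, because $b(b-2)\le\Delta^2$. The lemma follows.
\end{pf}

\begin{rem}
Bounding the degenerate closed walks in terms of shorter closed walks is a method of Janzer \cite{Janzer}. For labels in an abelian group, Kane \emph{et al.} \cite{KLR} proved that $O(\log q)$ vertices already force one simple cycle of zero sum. We need arbitrary permutations, because the code may be nonlinear, and we need a proportion of order $1/q$ of the cycles. Cyclic arrangements of coding nodes like those below also appear in the Swirl network of Sun \emph{et al.} \cite{Sun}.
\end{rem}

\begin{thm}\label{thm:total}
There are absolute constants $c_1,c_2>0$ with the following property. For all integers $q\ge2$ and $w\ge n\ge c_1\log^4q$, there is a network $G$ with $|J|\le n$ and $C_t=w$ for every sink, such that
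$$\sigma(G)\le\exp\Big(-\frac{c_2\,n}{q\log^4q}\Big).$$
\end{thm}

\begin{pf}
Take the least $\ell$ allowed in Lemma \ref{lem:cycle}, so that $\ell=O(\log q)$, and let $b=4\ell^2+1$. A \emph{block} has nodes $1,\dots,b$, each with one channel from $s$. For each pair $\{i,j\}$ it has two more nodes. The first receives one channel from $i$ and one from $j$, and sends a single channel to the second, which we call $o_{ij}$. A block has $K=b^2=O(\log^4q)$ nodes.

A \emph{pair test} is a set $\{i,o_{ij}\}$. A \emph{cycle test} is a set $\{o_{i_1i_2},\dots,o_{i_\ell i_1}\}$, one for each sequence of $\ell$ distinct elements of $[b]$. Form a list of tests, with repetitions, in which each kind makes up one half and the tests of each kind occur equally often. Every node in a test has exactly one incoming channel. The nodes of a test can be reached from $s$ by channel-disjoint paths: in a pair test reach $o_{ij}$ through $j$, and in a cycle test reach $o_{i_ai_{a+1}}$ through $i_a$.

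Take $L=\lfloor n/K\rfloor$ blocks. For each way of choosing one entry from the list of every block, create a sink. It receives one channel from each node of the chosen tests, and enough direct channels from $s$ to have $w$ incoming channels in all. This is possible since $\ell L\le n\le w$, and it gives $C_t=w$.

Fix a code. Say that a test \emph{passes} if the symbols received by its nodes take all combinations of values as the message varies. The input of a served sink ranges over all of $\mF^w$, so all its tests pass. We claim that in every block the fraction of failing entries in the list is at least
$$\theta=\min\Big\{\frac1{2K},\frac1{4q}\Big\}.$$

There are fewer than $K$ pair tests, so the claim holds if one of them fails. Suppose they all pass. Let $x_i$ be the symbol received by $i$, and write the symbol received by $o_{ij}$ as $f_{ij}(x_i,x_j)=f_{ji}(x_j,x_i)$. The pair tests show that $f_{ij}$ is a permutation in either argument when the other is fixed. Fix a symbol $0\in\mF$, and define $\pi_{ij}$ by
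$$f_{ij}(x,\pi_{ij}(x))=f_{ij}(0,0).$$
Then $\pi_{ij}$ permutes $\mF\setminus\{0\}$, and $\pi_{ji}=\pi_{ij}^{-1}$. For a cycle test, consider the self-map of $\mF^\ell$ given by
$$(x_{i_1},\dots,x_{i_\ell})\longmapsto\big(f_{i_1i_2}(x_{i_1},x_{i_2}),\dots,f_{i_\ell i_1}(x_{i_\ell},x_{i_1})\big).$$
If the composed permutation fixes a nonzero symbol, then following this symbol around the cycle gives a nonzero vector with the same image as $(0,\dots,0)$. The map is then not surjective, so the test fails. By Lemma \ref{lem:cycle}, this happens for at least a fraction $1/(2q)$ of the cycle tests. The claim follows.

A uniformly random sink chooses its tests independently, so $\sigma(G)\le(1-\theta)^L$. Since $K=O(\log^4q)=O(q)$, we have $\theta=\Omega(1/q)$. Choose $c_1$ so that $n\ge K$. Then $L\ge n/(2K)$, which gives the bound.
\end{pf}

\begin{rem}
A single block with rate $w=\ell$ already has no code that serves all sinks over any alphabet of size between $2$ and $q$. Thus a multicast network can require an alphabet of size $2^{\Omega(|J|^{1/4})}$, even for nonlinear codes.
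\end{rem}

Finally, let a sink have redundancy $\delta=C_t-w$ and at most $R$ internal nodes upstream. For random linear network coding, \cite[Theorem 6]{GF} states the lower bound $P_{e_t}\ge q^{-\delta-1}$. The upper bound of Balli, Yan, and Zhang \cite{BYZ}, applied to the part of the network upstream of $t$, is
\begin{equation}\label{eq:BYZ}
P_{e_t}\le\binom{R+\delta+1}{\delta+1}\frac1{(q-1)^{\delta+1}}.
\end{equation}
Our patterns give a matching converse, this time for linear codes only.

\begin{thm}\label{thm:red}
For every integer $\delta\ge0$ and every $0<\varepsilon<1$ there is $N$ with the following property. Let $R\ge N$ and $w\ge2R$, and let $q\ge NR$ be a prime power. There is a network in which every sink has $C_t=w+\delta$ and at most $R$ internal nodes upstream, and on which every linear code fails to serve at least a fraction
$$(1-\varepsilon)\,\frac{(R/q)^{\delta+1}}{(\delta+1)!}$$
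of the sinks.
\end{thm}

\begin{pf}
Take the pattern of Lemma \ref{lem:large}, with $r$ fixed so that $(m/(m+k))^{\delta+1}>1-\varepsilon$. Attach $L=\lfloor R/(m+k)\rfloor$ copies of it to the source, with channels into the testers and collectors as in Lemma \ref{lem:comp}. For each choice of one selection in every copy, create a sink. It receives $\deg(c)$ channels from each selected collector $c$, and $w+\delta-2mL\ge0$ direct channels from $s$. Then $C_t=w+\delta$, and at most $R$ internal nodes are upstream of $t$.

For a linear code, the map from the message to the input of $t$ factors through a block diagonal matrix of order $w+\delta$. Its blocks are the $2\times2$ matrices of the testers and an identity matrix for the direct channels. Each copy in which the strategy loses contributes a singular block. So $t$ is not served if more than $\delta$ copies lose. For a uniformly random sink the copies lose independently, each with probability at least $\theta=\frac m{q+1}(1-\frac m{q+1})$. By comparison with a binomial variable, the fraction of sinks not served is at least
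$$\binom L{\delta+1}\theta^{\delta+1}(1-\theta)^L .$$
As $N\to\infty$, uniformly in $R\ge N$ and $q\ge NR$, we have $L\to\infty$, $L\theta\le R/q\to0$, and $L\theta/(R/q)\to m/(m+k)$. The last display is therefore $(1-o(1))(L\theta)^{\delta+1}/(\delta+1)!$, and the theorem follows from the choice of $r$.
\end{pf}

\begin{rem}
In this range, the right side of (\ref{eq:BYZ}) is $(1+o(1))(R/q)^{\delta+1}/(\delta+1)!$ as $N\to\infty$. So Theorem \ref{thm:red} is asymptotically tight.
\end{rem}

\section{Conclusion}

We have compared random linear network coding with codes that may use the whole topology. When the rate and the number of internal nodes per sink are large, the bound of Guang and Fu is asymptotically the best worst-case guarantee among all codes, linear or not, uniformly in the field size. In terms of the total number of internal nodes, its exponent is optimal up to a factor $O(\log^4q)$ in the range of Theorem \ref{thm:total}.

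We have not determined the exact exponent at a fixed rate, which lies between the bounds of Example \ref{eg:four} and Remark \ref{rem:fixed}. It also remains open how much of the logarithmic factor in Theorem \ref{thm:total} is necessary, and whether Theorem \ref{thm:red} extends to nonlinear codes when $\delta>0$.

\end{document}
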